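# The Cost of Curvature in Optimality-Gap Balancing: A Tight $\kappa^{1/8}$ Law for Many Tasks with Given Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-gap balancing chooses the shared update that maximizes the smallest fraction of isolated improvement received by any task. Its quadratic model involves one Hessian per task, and the existing method replaces these by multiples of the identity to save computation. We determine how many Hessian–vector products the unsimplified model requires when tasks are numerous. Suppose that each of $K$ positive definite Hessians has condition number at most $\kappa$, and that upper bounds on the isolated improvements are given as benchmarks. We give a randomized algorithm that reaches additive accuracy $\varepsilon$ with $\widetilde O(K\kappa^{1/8}\varepsilon^{-1/3}+(\kappa/\varepsilon)^4)$ products, in any dimension. The best previous exponent of $\kappa$ in the term linear in $K$ was $1/3$. We then prove that $1/8$ is optimal. For large $\kappa$, $K\ge\kappa^4$, and sufficiently high dimension, every randomized algorithm needs $\Omega(K\kappa^{1/8})$ products to reach accuracy $0.1$, even if all task gradients coincide. For damped Gauss–Newton models with access to transposed Jacobian products, the factor $\kappa^{1/8}$ disappears from the upper bound.

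## 1 Introduction

A multi-task learner has to serve many losses with one parameter update. Liu et al. [12] judge such an update by comparing each task's improvement with the improvement that the task could obtain alone. Under a local quadratic model, the most balanced update maximizes the minimum of $K$ concave quadratics.

However, each of these quadratics has its own Hessian. Liu et al. regard the resulting problem as too expensive and substitute isotropic curvature. They name anisotropic curvature and scaling to many tasks among the remaining challenges. Hessians need not be formed explicitly, since a Hessian–vector product costs about as much as a gradient [17]. We therefore ask how many such products the balanced update requires.

Known bounds leave a wide gap. When there are many tasks, a fixed weighted sum of the quadratics can be optimized with polylogarithmically many products per task [1]. For the max-min problem, the best known bound is about $\kappa^{1/3}$ per task [5]. A lower bound of that order is known for general smooth losses [4], but it uses flat regions to hide the important tasks, and quadratics have no such regions.

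In this paper, we show that the answer is $\widetilde\Theta(\kappa^{1/8})$ products per task, for given benchmarks, accuracy $0.1$, $K\ge\kappa^4$, and unrestricted dimension. The exponent balances two costs:

- *i)* With about $k$ random probing products per task, we can later detect any direction in which a task's curvature exceeds the average by a factor of about $\sqrt\kappa/k$.
- *ii)* Undetected curvature of relative size $\omega$ costs about $\omega^{1/3}$ passes over the tasks.

Solving $k=(\sqrt\kappa/k)^{1/3}$ gives $k=\kappa^{1/8}$. Our lower bound shows that no adaptive strategy improves on this exponent.

Table 1: Products needed for accuracy $0.1$ with given benchmarks and $K\ge\kappa^4$, omitting logarithms.

| Result | Access | Products |
|---|---|---|
| Accelerated minimax method [16, Section 2.3] | Hessian | $K\kappa^{1/2}$ |
| Ball acceleration [5] | Hessian | $K\kappa^{1/3}$ |
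| **Theorem 1(a)** | Hessian | $K\kappa^{1/8}$ |
| **Theorem 2 (lower bound, high dimension)** | Hessian | $K\kappa^{1/8}$ |
| **Theorem 1(b)** | Hessian and Jacobian | $K$ |

## 2 Related Work

**Multi-Task Learning.** Most balancing rules combine task gradients, for example through a minimum-norm problem [8] or a bargaining problem [15]. Hu et al. [10] give a common convergence theory for such rules. We study the second-order problem from which Liu et al. [12] derive their rule. Their normalization is essential to our algorithm, because it bounds the solution in every task's Hessian norm at once.

**Minimizing the Maximal Loss.** Carmon et al. [4] combined softmax smoothing with acceleration over small balls. Asi et al. [2] sampled softmax gradients by rejection. Carmon et al. [5] added linear approximations and observed that rejection sampling keeps the iterates independent of a randomized data structure. On our problem, their bound is $\widetilde O(K(\kappa/\varepsilon)^{1/3}+(\kappa/\varepsilon)^2)$, so ours has a smaller leading term and a larger additive term. We use these ideas together with accelerated proximal steps [9]. The new ingredients are the curvature probes and the task-averaged metric. Manoj and Patel [13] treat worst-group regression in a different model, which counts linear-system solves. Random backpropagation as a way to estimate curvature appears in [14].

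**Query Lower Bounds.** Woodworth and Srebro [20] proved tight bounds for finite sums. The device of distributing a chain among unknown tasks is due to Carmon et al. [4]. For a single matrix, adaptive queries have been analyzed through likelihood ratios for planted directions [19] and through Krylov spaces [6]; see also [7, 18]. We borrow both viewpoints. The additional difficulty here is to hide which matrices contain the planted directions.

## 3 Method

We first state the problem and the two theorems. We then construct a metric shared by all tasks, a probe of each task's curvature, and a solver that revisits a task only when its probe calls for it.

### 3.1 Problem Setup

**Multi-Task Objective.** At parameters $\theta\in\mathbb R^m$, task $i\in[K]$ has gradient $g_i$ and symmetric curvature matrix $H_i$. For the update $\theta-d$, define

$$r_i(d)=\frac{g_i^\top d-\frac12d^\top H_id}{\beta_i},\qquad \tau^*=\max_d\min_{i\in[K]}r_i(d).\tag{1}$$

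We assume throughout that $\mu_i,\beta_i>0$ and

$$\mu_iI\preceq H_i\preceq\kappa\mu_iI,\qquad \beta_i\ge\Delta_i^{\rm bound}:=\tfrac12g_i^\top H_i^{-1}g_i.\tag{2}$$

The scales $\mu_i$ may differ arbitrarily. With $\beta_i=\Delta_i^{\rm bound}$, Eq. (1) is the model in [12, Sections 3.3–3.4], with the step size absorbed into $d$. We call $d$ an *$\varepsilon$-solution* if $\min_ir_i(d)\ge\tau^*-\varepsilon$.

**Query Model.** The algorithm is given $\kappa$ and all $g_i,\mu_i,\beta_i$. A *product* is an evaluation of $H_ix$ for one task and one vector, both chosen adaptively. Arithmetic is exact, and other computation is not counted. The notation $\widetilde O$ hides polylogarithmic factors in $K,\kappa,1/\varepsilon$, and none in $m$.

**Theorem 1 (Upper bound).** *Assume Eq. (2) and let $\varepsilon\in(0,1)$.*

*(a) A randomized algorithm returns an $\varepsilon$-solution with probability at least $0.9$ using $\widetilde O(K\kappa^{1/8}\varepsilon^{-1/3}+(\kappa/\varepsilon)^4)$ products.*

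*(b) If $H_i=J_i^\top J_i+\mu_iI$ and evaluations of $J_i^\top z$ are also available at the cost of one product, then $\widetilde O(K\varepsilon^{-1/3}+(\kappa/\varepsilon)^4)$ products suffice.*

**Theorem 2 (Lower bound).** *There are constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $K\ge\kappa^4$, and let $m$ be sufficiently large in terms of $K$ and $\kappa$. For every randomized algorithm using at most $cK\kappa^{1/8}$ Hessian–vector products, there is an instance satisfying Eq. (2) on which it returns a $0.1$-solution with probability at most $0.2$. In this instance all $g_i$ are equal, and $0.99\beta_i\le\Delta_i^{\rm bound}\le\beta_i$ for every $i$.*

### 3.2 A Common Metric

Put $\bar\mu=\max_i\mu_i/\beta_i$ and $x=\sqrt{\bar\mu}\,d$. Then

$$f_i(x):=-r_i(d)=\tfrac12x^\top M_ix-b_i^\top x,\qquad M_i=\frac{H_i}{\beta_i\bar\mu},\quad b_i=\frac{g_i}{\beta_i\sqrt{\bar\mu}}.$$

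By Eq. (2), we have $f_i\ge-1$, $0\prec M_i\preceq\kappa I$, and $\|b_i\|^2\le2\kappa$. At least one task has $M_i\succeq I$. We smooth the maximum by

$$F(x)=\nu\log\sum_ie^{f_i(x)/\nu},\qquad\nu=\frac{\varepsilon}{4\log(2K)},$$

so that $\max_if_i\le F\le\max_if_i+\varepsilon/4$.

Let $x^\circ$ minimize $F$, and write $\|x\|_M^2=x^\top Mx$. Since $f_i(x^\circ)\le F(0)\le1/4$, every task satisfies

$$\|x^\circ\|_{M_i}^2=4f_i(x^\circ)-8f_i(x^\circ/2)\le9.$$

Consequently,

$$\|x^\circ\|_W^2\le18,\qquad\text{where } W_i=I+M_i,\quad W=\frac1K\sum_iW_i.\tag{3}$$

We take proximal steps in the metric $W$. A path that is short in this metric is short, on average, in the metrics of the individual tasks.

### 3.3 Curvature Probes

For $\omega\ge1$, call a matrix $B_i$ an *$\omega$-probe* for task $i$ if

$$B_i^\top B_i\preceq M_i\preceq\omega(I+B_i^\top B_i).\tag{4}$$

In the setting of Theorem 1(b), $J_i/\sqrt{\beta_i\bar\mu}$ is a $1$-probe. With Hessian access alone, we use polynomials.

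**Proposition 1.** *Let $k\le\sqrt\kappa$ be a power of two. Each task has an $\omega$-probe with $\omega=10(1+\log_2k)\sqrt\kappa/k$, such that evaluating $B_i^\top z$ costs at most $2k$ products.*

The proof is in Appendix A. We compute and store a sketch $\Pi_iB_i$, where $\Pi_i$ is a Gaussian Johnson–Lindenstrauss matrix [11] with $\widetilde O(1)$ rows. The sketch is *accurate* on $u$ if $\|\Pi_iB_iu\|^2$ is within a factor of two of $\|B_iu\|^2$.

### 3.4 Lazy Sampling of Bottleneck Tasks

Each task keeps an anchor $z_i$ at which $M_iz_i$ is known. Its tangent

$$\underline f_i(x)=f_i(x)-\tfrac12\|x-z_i\|_{M_i}^2$$

can then be evaluated without products. Let $\rho=\sqrt{\nu/\omega}$. The routine $\mathrm{Sample}(x)$ has two steps.

1. *Refresh* every task with $\|x-z_i\|^2+\|\Pi_iB_i(x-z_i)\|^2>\rho^2$ by setting $z_i=x$, at the cost of one product.
2. Propose $i$ with probability proportional to $e^{\underline f_i(x)/\nu}$, and compute $M_ix$. Accept with probability $\min\{1,e^{(f_i(x)-\underline f_i(x))/\nu-1}\}$. Repeat until acceptance.

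Suppose that the sketches are accurate on the vectors $x-z_i$. By Eq. (4), $0\le f_i(x)-\underline f_i(x)\le\nu$ for all tasks after step 1. Step 2 then takes at most $e$ trials in expectation and returns $i$ with probability exactly proportional to $e^{f_i(x)/\nu}$. Thus $\nabla f_i(x)$ is an unbiased estimate of $\nabla F(x)$. Moreover, a task is refreshed only if

$$\|x-z_i\|_{W_i}>\rho/\sqrt2.\tag{5}$$

### 3.5 Accelerated Solver

Set

$$T=\lceil\rho^{-2/3}\rceil\ge2,\quad A_t=(1-1/T)^{-t},\quad n=\min\{t:A_t\ge72/\varepsilon\},\quad\lambda_t=T^2/A_{t+1}.$$

Each outer iteration approximates a proximal step in the metric $W$. It starts from a large penalty and halves the penalty repeatedly, which keeps the inner path short. The parameters $j_0,a,L$ are specified in Appendix B.

**Algorithm 1** Optimality-gap balancing with curvature probes

1. Compute the sketches $\Pi_iB_i$, and set $x_{-1}=x_0=0$.
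2. For $t=0,\dots,n-1$:
   - Set $x=y_t:=x_t+(1-1/T)(x_t-x_{t-1})$, and move every anchor to $y_t$.
   - For $\ell=2^{j_0}\lambda_t,\ 2^{j_0-1}\lambda_t,\dots,\lambda_t$, repeat $L$ times: draw $i=\mathrm{Sample}(x)$ and a uniform $j\in[K]$, and set
     $$x\leftarrow x-\frac a\ell\big(\nabla f_i(x)+\ell W_j(x-y_t)\big).$$
   - Set $x_{t+1}=x$.
3. Return $d=x_n/\sqrt{\bar\mu}$.

**Proposition 2.** *Suppose that all tasks have $\omega$-probes with $\omega=\widetilde O(\kappa)$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-solution and uses $\widetilde O(KT+\kappa^3(T^6+\varepsilon^{-4}))$ products after computing the sketches.*

*Proof of Theorem 1.* We have $T=\widetilde O((\omega/\varepsilon)^{1/3})$. For (a), apply Proposition 1 with the largest power of two $k\le\kappa^{1/8}$. The sketches cost $\widetilde O(K\kappa^{1/8})$ products, and $\omega=\widetilde O(\kappa^{3/8})$. For (b), the sketches cost $\widetilde O(K)$, and $\omega=1$. In both cases apply Proposition 2, halting if its budget is exceeded. □

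## 4 Lower Bound

We hide a chain of $T$ stiff constraints among the $K$ tasks. All Hessians have the same spectrum. This spectrum is chosen so that $T$ probing products reveal little about whether a task holds a constraint.

### 4.1 A Masking Spectrum

In this section and Appendices C and D, let

$$\Gamma=10^6T^3,\qquad\gamma=10^{10}\Gamma^2,$$

where $T$ is the largest even integer with $1+\gamma T^2\le\kappa$. Thus $T=\Theta(\kappa^{1/8})$, and we may assume that $T$ is large.

Let $\alpha$ be the arcsine probability measure on $[\gamma,\gamma T^2]$. Since $\int h^{-1}d\alpha=1/(\gamma T)$, the measure $\zeta(dh)=\gamma Th^{-2}\alpha(dh)$ has first moment $1$ and mass at most $1/\gamma$. Put $p_0=1-1/\Gamma-\zeta(\mathbb R)$, and define

$$\sigma=p_0\delta_0+\Gamma^{-1}\delta_\Gamma+\zeta,\qquad\sigma'=\Gamma^{-1}\delta_0+p_0\delta_\Gamma+\zeta.$$

These probability measures satisfy

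$$\int h\,d\sigma=2,\qquad\int\frac{d\sigma'}{1+h}\le\frac2\Gamma,\qquad\phi:=\frac{d\sigma'}{d\sigma}\in[\Gamma^{-1},\Gamma].\tag{6}$$

A direction with spectral measure $\sigma$ has low curvature, whereas one with spectral measure $\sigma'$ is stiff. Nevertheless, the two measures nearly agree on every polynomial space that $T$ adaptive products can generate.

**Proposition 3.** *Let $\mathcal P$ be a space of $\mathbb R^p$-valued polynomials, of dimension at most $T$, that is closed under $\chi\mapsto(\chi(h)-\chi(0))/h$. Give $\mathbb R^p+h\mathcal P$ the inner product of $L^2(\sigma)$. On this space, the bilinear form $\int\psi^\top\psi'\,d(\sigma'-\sigma)$ has Frobenius norm at most $0.005$.*

### 4.2 The Hard Instance

Let $\Lambda$ be the $m\times m$ diagonal matrix of the quantiles of $\sigma$, and let $\Phi=\phi(\Lambda)$. Draw independent $v_0,\dots,v_T\sim N(0,I_m)$ and distinct uniformly random indices $i_1,\dots,i_T$. Define the *links*

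$$w_1=\frac{v_0/\sqrt T-v_1}{\sqrt2},\qquad w_t=\frac{v_{t-1}-v_t}{\sqrt2}\quad(2\le t\le T).$$

Draw independent $a_t\sim N(0,\Phi)$. Given these variables, draw independent Haar orthogonal matrices $U_i$, subject to

$$U_{i_t}^\top\frac{w_t}{\|w_t\|}=\frac{a_t}{\|a_t\|},\qquad t\in[T].$$

The instance is

$$H_i=I+U_i\Lambda U_i^\top,\qquad g_i=g:=v_0/\|v_0\|,\qquad\mu_i=1,\qquad\beta_i=1/2.$$

It always satisfies Eq. (2), and $r_i(d)=2g^\top d-d^\top H_id$. Denote its law by $\mathbb P$. All limits and $o(1)$ terms below refer to $m\to\infty$ with $K,\kappa$ fixed, and are uniform over algorithms.

**Proposition 4.** *With probability $1-o(1)$, all tasks have $\Delta_i^{\rm bound}\ge0.99\beta_i$, and no $0.1$-solution $d$ satisfies $|v_T^\top d|\le m^{1/4}\|d\|$.*

**Proposition 5.** *Let $K\ge\kappa^4$. If an algorithm uses at most $N=KT/2000$ products, then for large $m$ its output satisfies $|v_T^\top d|\le m^{1/4}\|d\|$ with probability at least $0.9$.*

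*Proof of Theorem 2.* Condition on the event in Proposition 4. By Proposition 5, the algorithm succeeds with probability at most $0.1+o(1)$. Some fixed instance in that event therefore has success probability at most $0.2$. □

The hard Hessians have Gauss–Newton form, with $J_i=\Lambda^{1/2}U_i^\top$. Theorems 1(b) and 2 therefore show that Jacobian access is polynomially stronger than Hessian access alone for this problem.

## 5 Conclusion

With given benchmarks and $K\ge\kappa^4$, solving the anisotropic optimality-gap model to accuracy $0.1$ takes $\widetilde\Theta(\kappa^{1/8})$ Hessian–vector products per task in unrestricted dimension. This cost arises even when no two gradients conflict. It becomes polylogarithmic when the curvature is accessible through Jacobians.

**Limitations and Future Directions.** Our bounds exclude the cost of obtaining the benchmarks. For damped Gauss–Newton models of least-squares losses, the current loss is a valid benchmark. In general, approximating $\Delta_i^{\rm bound}$ by conjugate gradients adds $\widetilde O(\sqrt\kappa)$ products per task. The threshold $K\ge\kappa^4$ is far above the task counts of standard datasets, and we have not optimized the constants or the arithmetic cost. The tight complexity for smaller $K$, and the optimal dependence on $\varepsilon$, remain open.

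## Appendix

- Section A constructs the polynomial probes (Proposition 1).
- Section B analyzes Algorithm 1 (Proposition 2).
- Section C proves the masking property (Proposition 3).
- Section D analyzes the hard instance (Propositions 4 and 5).

## A Construction of the Probes

Write $h=\kappa\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For $j\in\{1,2,4,\dots,k\}$, define

$$\psi_j(h)=\frac{\sqrt\kappa}{2j}\big(1-\mathsf T_j(1-2h/\kappa)\big)=\frac{\sqrt\kappa}j\sin^2(j\vartheta).$$

Since $|\sin j\vartheta|\le\min\{1,j\sin\vartheta\}$, we have $\psi_j(h)^2\le h$.

Given $h$, take the largest such $j$ with $j\vartheta\le\pi/2$. Then $\psi_j(h)\ge4\pi^{-2}j\sqrt\kappa\,\vartheta^2$. If $j<k$, then $j\vartheta>\pi/4$, so $h\le\pi^2\psi_j(h)^2$. If $j=k$, then

$$h\le\frac{\pi^2\sqrt\kappa}{4k}\psi_k(h)\le\frac{\pi^2\sqrt\kappa}{8k}\big(1+\psi_k(h)^2\big).$$

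In both cases, $h\le(10\sqrt\kappa/k)(1+\sum_j\psi_j(h)^2)$. Let $B_i$ be the vertical stack of the matrices $\psi_j(M_i)/\sqrt{1+\log_2k}$. Equation (4) follows, and the degrees sum to less than $2k$. □

## B Analysis of the Solver

Define

$$\delta=\min\Big\{\frac1{3Tn},\frac\varepsilon4,\frac\rho5\Big\},\qquad\xi=\frac\delta{3\sqrt\kappa},\qquad L=\big\lceil a^{-1}\log(11/\xi^2)\big\rceil.$$

Let $j_0\ge0$ be the least integer with $2^{j_0}\lambda_{n-1}\ge22\kappa/\xi$. The step parameter $a$ is chosen in Section B.2. Note that $n=\widetilde O(T)$ and $\lambda_t\ge\varepsilon T^2/144$. In Sections B.1 and B.2, we assume that $\mathrm{Sample}$ has exactly the softmax distribution.

### B.1 The Outer Iteration

Let $\hat x_{t+1}$ minimize $F+\frac{\lambda_t}2\|\cdot-y_t\|_W^2$, and let $\hat x_0=0$. Write $e_t=x_t-\hat x_t$ and $D_t=\|\hat x_{t+1}-y_t\|_W$.

**Lemma 1.** *Let $t<n$. If $\|e_s\|_W\le\delta$ for all $s\le t$, then*

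$$\|y_t\|_W\le11,\qquad\sum_{s\le t}D_s^2\le\frac{36}{T^2},\qquad F(\hat x_{t+1})-F(x^\circ)\le\frac{18}{A_{t+1}}.$$

*Proof.* Put $c_s=(1-1/T)\hat x_s+x^\circ/T$ and

$$E_s=2A_s\big(F(\hat x_s)-F(x^\circ)\big)+T^2\|y_s-c_s\|_W^2+T^2\sum_{j<s}D_j^2.$$

By Eq. (3), $E_0\le2.5+18<25$. Compare $\hat x_{s+1}$ with $c_s$ in the strongly convex proximal problem, use convexity of $F$ at $c_s$, and multiply by $2A_{s+1}$. This gives

$$2A_{s+1}\big(F(\hat x_{s+1})-F(x^\circ)\big)+T^2\|\hat x_{s+1}-c_s\|_W^2+T^2\sum_{j\le s}D_j^2\le E_s.\tag{7}$$

Also,

$$(y_{s+1}-c_{s+1})-(\hat x_{s+1}-c_s)=(2-1/T)e_{s+1}-(1-1/T)e_s.$$

Hence $\sqrt{E_{s+1}}\le\sqrt{E_s}+3T\delta$ for $s<t$, and $E_s\le36$ for $s\le t$. Equation (7) gives the last two claims.

Both $y_s$ and $\hat x_{s+1}$ have the form $(1-1/T)\hat x_s+z/T$ with $\|z\|_W\le\sqrt{18}+6<11$. The first claim follows by induction. □

### B.2 The Inner Path

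Fix $t$ as in Lemma 1, so that $D_t\le3$. Let $P_\ell=F+\frac\ell2\|\cdot-y_t\|_W^2$, with minimizer $\bar x_\ell$ and minimum $P_\ell^*$. The distance $\|\bar x_\ell-y_t\|_W$ is nonincreasing in $\ell$, so it is at most $D_t$ for $\ell\ge\lambda_t$.

**Choice of the Step.** Put $Z=1+1/(\varepsilon T^2)$. On the Euclidean ball of radius $20$, we have $\|\nabla f_i\|\le22\kappa$. For an absolute constant $C$, the Hessian of $P_\ell$ on this ball therefore has norm at most $C\ell\kappa^2Z/\nu$. The stochastic gradients have norm at most $C\ell\kappa Z$. Choose $a$ such that

$$aC\kappa^2Z/\nu\le1,\qquad(j_0+1)L(aC\kappa Z)^2\le\frac{\xi^2}{100n}.\tag{8}$$

This is possible with $1/a=\widetilde O(n\kappa^2Z^2/\xi^2)$. Since $1/\delta=\widetilde O(T^2Z)$, the total number of inner steps is

$$n_{\rm tot}=n(j_0+1)L=\widetilde O(\kappa^3T^6Z^4)=\widetilde O\big(\kappa^3(T^6+\varepsilon^{-4})\big).\tag{9}$$

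The *reference path* is obtained by running all inner steps from $y_t$ with the exact gradients $\nabla P_\ell$.

**Lemma 2.** *The reference path has $W$-length $\widetilde O(D_t+\xi)$ and ends within Euclidean distance $\xi$ of $\hat x_{t+1}$. With probability at least $1-1/(100n)$, every stochastic iterate is within Euclidean distance $\xi$ of its reference iterate.*

*Proof.* We first show that level $\ell$ starts with gap at most $\frac\ell2(D_t^2+2\xi^2)$ and ends with gap at most $\frac\ell2\xi^2$. At the first level, the initial gap is at most $\|\nabla F(y_t)\|^2/(2\ell)\le\ell\xi^2/2$. At any later level, the initial point $u_0$ satisfies

$$P_\ell(u_0)\le P_{2\ell}(u_0)\le P_{2\ell}(\bar x_\ell)+\ell\xi^2\le P_\ell^*+\tfrac\ell2(D_t^2+2\xi^2).$$

Points with this gap have norm at most $18$, and steps have length at most $1$, so the smoothness bound applies. Each step multiplies the gap by at most $1-a$. The choice of $L$ gives the final gap, and strong convexity gives the endpoint bound.

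The length estimate is a discrete relative of the weighted energy estimates for gradient flows [3]. Within one level, let $u_s$ be the reference iterates, $\eta=a/\ell$, and $q_s=\nabla P_\ell(u_s)$. The average Hessian $\bar H_s$ along step $s$ satisfies $\ell W\preceq\bar H_s\preceq I/\eta$. Since $q_{s+1}=(I-\eta\bar H_s)q_s$,

$$\eta\ell\|q_s\|_W^2\le\|q_s\|^2-\|q_{s+1}\|^2.$$

Multiply by $s+1$, sum, and apply the descent lemma:

$$\sum_{s<L}(s+1)\|u_{s+1}-u_s\|_W^2\le\frac\eta\ell\sum_{s<L}\|q_s\|^2\le\frac2\ell\big(P_\ell(u_0)-P_\ell^*\big)\le D_t^2+2\xi^2.$$

By Cauchy–Schwarz, the level has length at most $(D_t+2\xi)\sqrt{1+\log L}$. There are $\widetilde O(1)$ levels.

Finally, exact gradient steps are nonexpansive on the ball, and the noise has conditional mean zero. Stop the process when the two paths first differ by more than $\xi$. By Eq. (8), their expected squared distance at the stopping time or the final step is at most $\xi^2/(100n)$. Markov's inequality proves the last claim. □

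By induction, the event in Lemma 2 holds for all $t<n$ with probability at least $0.99$. On this event, $W_i\preceq2\kappa I$ gives $\|e_t\|_{W_i}\le\delta$ for all $i,t$.

Lemma 1 then gives $\max_if_i(\hat x_n)\le-\tau^*+\varepsilon/2$. Moreover,

$$\|\nabla f_i(\hat x_n)\|_{M_i^{-1}}^2=2\big(f_i(\hat x_n)-\min f_i\big)\le3.$$

Thus $f_i(x_n)\le f_i(\hat x_n)+2\delta$, and the output is an $\varepsilon$-solution.

### B.3 Counting Products

Consider a modified algorithm that draws an exact softmax sample for free whenever a sketch is inaccurate on a required vector. Conditional on any values of the sketches, its trajectory has the law analyzed above. The trajectory is therefore independent of the sketches.

Every anchor is a point of this trajectory. With $O(\log(Kn_{\rm tot}))$ rows, all sketches are accurate on all differences of trajectory points with probability at least $0.99$. On that event, the modified algorithm coincides with Algorithm 1.

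By Markov's inequality, rejection sampling uses $O(n_{\rm tot})$ products with probability at least $0.99$. The terms $W_j(x-y_t)$ cost $n_{\rm tot}$ products, and resetting the anchors costs $Kn$.

It remains to count refreshes. Each iterate is within $W_i$-distance $\delta/2$ of its reference iterate. By Eq. (5), the reference path travels a $W_i$-distance of at least $\rho/2$ between successive anchors of task $i$. Since $\sum_i\|u\|_{W_i}\le K\|u\|_W$, Lemmas 1 and 2 bound the number of refreshes by

$$\widetilde O\Big(\frac K\rho\sum_{t<n}(D_t+\xi)\Big)=\widetilde O\Big(\frac{K\sqrt n}{\rho T}+Kn\Big)=\widetilde O(KT).$$

Together with Eq. (9), this proves Proposition 2. □

## C The Masking Property

Let $q=\dim\mathcal P\le T$. The operator $\mathsf D\chi=(\chi(h)-\chi(0))/h$ lowers degrees by one and preserves $\mathcal P$. Hence all elements of $\mathcal P$ have degree less than $q$. For an $L^2(\alpha)$-orthonormal basis $\chi_1,\dots,\chi_q$, put

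$$\mathcal K(h)=\sum_j\|\chi_j(h)\|^2.$$

This is the squared Frobenius norm of evaluation at $h$.

**Evaluation on the Support.** We claim that $\mathcal K\le9q$ on $[\gamma,\gamma T^2]$. Map this interval affinely to $s\in[-1,1]$, and expand

$$\chi=c_0/2+\sum_{j\ge1}c_j\mathsf T_j(s).$$

Then $\|\chi\|_{L^2(\alpha)}^2\ge\frac14\sum_j\|c_j\|^2$.

Let $\mathsf S$ be the coefficient shift $(c_0,c_1,\dots)\mapsto(c_1,c_2,\dots)$. Let $\mathsf D'$ be the divided difference in the variable $s$ at $s=0$. It is a multiple of $\mathsf D(I-h_0\mathsf D)^{-1}$, where $h_0$ is the midpoint of the interval, so it preserves $\mathcal P$. The Chebyshev recurrence gives $\mathsf D'(I+\mathsf S^2)=2\mathsf S$. Inverting this formal series expresses $\mathsf S$ as a power series in $\mathsf D'$, which terminates on each polynomial. Therefore $\mathsf S$ preserves $\mathcal P$.

Sum over a basis of $\mathcal P$ that is orthonormal for the coefficient norm. Because $\mathsf S$ is nilpotent on $\mathcal P$,

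$$\sum_{\text{basis}}\Big\|\sum_jc_je^{\mathrm ij\vartheta}\Big\|^2=\sum_{j\in\mathbb Z}e^{\mathrm ij\vartheta}\operatorname{tr}\big(\mathsf S^{|j|}|_{\mathcal P}\big)=q.$$

This is the familiar kernel identity for shift-invariant spaces of polynomials. At $s=\cos\vartheta$, we have $\chi=\operatorname{Re}\sum_jc_je^{\mathrm ij\vartheta}-c_0/2$. Evaluation thus has Frobenius norm at most $\frac32\sqrt q$ for the coefficient norm, and at most $3\sqrt q$ for the $L^2(\alpha)$ norm. This proves the claim.

**Evaluation at $\Gamma$.** The polynomial $\mathcal K$ has degree at most $2T$, and $h=\Gamma$ corresponds to $|s|\le(T^2+1)/(T^2-1)$. A polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\mathsf T_j|$ outside it. Hence

$$\mathcal K(\Gamma)\le9T\Big(\frac{T+1}{T-1}\Big)^{2T}\le729T.$$

**The Bilinear Form.** For $\psi=\psi(0)+h\chi$, define $E\psi=\psi(0)$ and $D\psi=\psi(\Gamma)-\psi(0)=\Gamma\chi(\Gamma)$. Then $\|E\|\le p_0^{-1/2}\le2$, and

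$$\sqrt{\gamma T}\,\|\chi\|_{L^2(\alpha)}=\|\psi-\psi(0)\|_{L^2(\zeta)}\le2\|\psi\|_{L^2(\sigma)}.$$

Thus $\|D\|_F\le2\Gamma\sqrt{\mathcal K(\Gamma)/(\gamma T)}\le54\cdot10^{-5}$. The form in Proposition 3 is

$$(p_0-1/\Gamma)(E^*D+D^*E+D^*D).$$

Its Frobenius norm is at most $4\|D\|_F+\|D\|_F^2<0.005$. □

## D Analysis of the Hard Instance

### D.1 Proof of Proposition 4

The vectors $v_t/\sqrt m$ are asymptotically orthonormal. Suppose that a unit vector $u$ is determined by $v_0,\dots,v_T$ and is asymptotically orthogonal to the link held by task $i$, if there is one. Up to $o(1)$, $U_i^\top u$ is uniform on a sphere of codimension at most one. Its spectral measure under $\Lambda$ therefore tends to $\sigma$. The spectral measure of $a_t/\|a_t\|$ tends to $\sigma'$.

It follows that the squared projection of $U_i^\top g$ onto $\ker\Lambda$ tends to $p_0$ for $i\ne i_1$. For $i=i_1$, its limit is at least $p_0T/(T+1)$. This gives $g^\top H_i^{-1}g\ge0.99$ for large $T$.

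Next, the vector

$$d^\star=\frac1{6\sqrt m}\Big(v_0+\frac1{\sqrt T}\sum_{t=1}^Tv_t\Big)$$

is asymptotically orthogonal to every link. By Eq. (6), $r_i(d^\star)\to1/3-3\cdot2/36=1/6$ for all $i$. Thus $\tau^*\ge0.16$ with probability $1-o(1)$.

Now let $\min_ir_i(d)\ge0$. Then $\|d\|\le2$ and $d^\top H_id\le4$. By Eq. (6), $w_t^\top H_{i_t}^{-1}w_t\le3\|w_t\|^2/\Gamma$ for all $t$ with probability $1-o(1)$. Cauchy–Schwarz gives $(w_t^\top d)^2\le12\|w_t\|^2/\Gamma$. Summing along the links,

$$\frac{|v_0^\top d/\sqrt T-v_T^\top d|}{\sqrt m}\le\frac{5T}{\sqrt\Gamma}.$$

If $|v_T^\top d|\le m^{1/4}\|d\|$, then $g^\top d\le0.005+o(1)$. Consequently $\min_ir_i(d)\le0.01+o(1)<\tau^*-0.1$. □

### D.2 A Disclosure Game

The remaining sections prove Proposition 5. We replace the algorithm by a better-informed *player*. A query $(i,x)$ now returns both $U_i^\top x$ and $U_i\Lambda U_i^\top x$.

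The game consists of $T/2$ *hunts*. Hunt $j$ begins by disclosing $v_{2j-2}$, $v_{2j-1}$, and $i_{2j-1}$. It ends when the player addresses a query to task $i_{2j}$. That query is left unanswered, and the next hunt begins. After the last hunt, $v_T$ is disclosed.

Once the player knows $i_t$ and $w_t$, it knows the conditional law of $U_{i_t}$ given all links, all indices, and the history. It can sample from this law and answer further queries to that task itself. This preserves the joint law of the algorithm's output and $v_T$. We may therefore assume that tasks $i_{2j-1}$ and $i_{2j}$ answer no queries after hunt $j$ begins.

**Frames.** A *frame* is a matrix with orthonormal columns. For each task, apply Gram–Schmidt to its queries $x$ and responses $U_i\Lambda U_i^\top x$ in chronological order. Collect the columns arising from queries in $S_i$, and those arising from responses in $R_i$. Define

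$$V_i=[S_i,R_i],\qquad Y_i=U_i^\top V_i,\qquad C_i=Y_i^\top\Phi Y_i.$$

The history determines these matrices. The information that it gives about $U_i$ through the oracle is exactly $U_iY_i=V_i$.

**Lemma 3.** *Suppose that independent Haar matrices $U_i$ are explored by at most $N$ adaptive queries. With probability $1-o(1)$, the following hold at all times.*

*(a) For every frame $X$, $\sum_i\|R_i^\top X\|_F^2\le2\operatorname{rank}X$.*

*(b) The diagonal block of $C_i$ indexed by $S_i$ is $I+o(1)$.*

*(c) If task $i$ has received at most $T$ queries, then $\|C_i-I\|_F\le0.01$.*

*Proof.* Given the past, each new column of $R_i$ is uniform on a sphere of bounded codimension. All these columns, across all tasks, are therefore asymptotically orthonormal. This proves (a).

Likewise, the image under $U_i^\top$ of a new column of $S_i$ is uniform on the unit sphere orthogonal to the current $Y_i$. Since $\operatorname{tr}\Phi/m\to1$, (b) follows.

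For (c), generate these images by projecting and normalizing independent Gaussian vectors $z_1,\dots,z_p$, where $p\le T$. By induction, the image of the $j$th query has the form $\sum_l\chi_{j,l}(\Lambda)z_l$, with

$$\chi_j\in\mathbb R^p+h\operatorname{span}(\chi_1,\dots,\chi_{j-1}).$$

Thus $\mathcal P=\operatorname{span}_j\chi_j$ satisfies the hypothesis of Proposition 3. The range of $Y_i$ is the image of $\mathbb R^p+h\mathcal P$ under $\psi\mapsto m^{-1/2}\sum_l\psi_l(\Lambda)z_l$.

On polynomials of degree at most $T$, the law of large numbers shows that the forms induced by $I$ and $\Phi$ converge to those of $L^2(\sigma)$ and $L^2(\sigma')$. This is a fixed finite-dimensional space, and the first limiting form is positive definite. The convergence is therefore uniform over its subspaces, including adaptively chosen ones. Proposition 3 gives (c). □

From now on, a subscript $t$ on $S,R,V,Y,C$ refers to task $i_t$ at the start of hunt $\lceil t/2\rceil$. If that hunt never starts, it refers to the end of the run. The frames $V_1,V_2$ are empty, so the different form of $w_1$ plays no role.

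### D.3 The Likelihood Ratio

Let $\mathbb P_0$ be the law of the game when all $U_i$ are independent Haar matrices, independent of the $v_t$ and $i_t$. We compare laws on the record consisting of all $v_t$, all $i_t$, the history, and the player's coins.

Given this record under $\mathbb P_0$, the $U_i$ are independent and Haar subject to $U_iY_i=V_i$. Under $\mathbb P$, the density of $U_{i_t}$ given the links and indices is the density of $a_t/\|a_t\|$, relative to the uniform law, evaluated at $U_{i_t}^\top w_t/\|w_t\|$. Averaging over the unexplored parts gives

$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_tL_t.$$

Here $L_t$ is the ratio of the densities of $\sqrt m\,Y_t^\top a_t/\|a_t\|$ and $\sqrt m\,Y_t^\top u$, with $Y_t$ fixed and $u$ uniform on the sphere. It is evaluated at $\sqrt m\,V_t^\top w_t/\|w_t\|$.

Write $\varphi_C$ for the density of $N(0,C)$.

**Lemma 4.** *Whenever $V_t^\top w_t$ stays bounded and $\|w_t\|/\sqrt m\to1$, we have, uniformly over frames,*

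$$L_t\ge(1-o(1))\frac{\varphi_{C_t}}{\varphi_I}(V_t^\top w_t).$$

*Proof.* Let $Y_t$ have $q\le2N$ columns. The denominator density is proportional to $(1-\|z\|^2/m)^{(m-q-2)/2}$, and tends to $\varphi_I$ uniformly on bounded sets.

For the numerator, write $a_t=a'+\Phi Y_tC_t^{-1}z$, where $z=Y_t^\top a_t\sim N(0,C_t)$ and $a'$ is independent of $z$. We have $\|a'\|/\sqrt m\to1$ in probability and $\|\Phi Y_tC_t^{-1}\|\le\Gamma^2$. For such $a'$, the map

$$z\mapsto\frac{\sqrt m\,z}{\|a'+\Phi Y_tC_t^{-1}z\|}$$

tends to the identity in $C^1$ on bounded sets. A change of variables, followed by averaging over $a'$, gives the lower bound. □

### D.4 A Surrogate Law

Neighboring links are dependent, and $L_t$ can be far from $1$ for a heavily queried task. We handle both issues with a law $\mathbb Q$ that is close to $\mathbb P$ but can be sampled one link at a time.

For frames $A,B$, let $A\mid B$ be the polar factor of $(I-BB^\top)A$. In the singular case, take any frame of the same size orthogonal to $B$. Then $A\mid B$ is orthogonal to $B$, and

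$$\|(A\mid B)-A\|\le2\|B^\top A\|.\tag{10}$$

Under $\mathbb Q$, the $U_i$ are independent Haar matrices. We perform steps $t=2j-1$ and $t=2j$ below at the start of hunt $j$, or after the output if that hunt never starts. Initially, $\widetilde V_0$ is empty.

1. Draw $i_t$ uniformly from the unused indices.
2. Set $\widetilde R_t=R_t\mid\widetilde V_{t-1}$. Set $\widetilde S_t=S_t\mid\widetilde R_t$ for odd $t$, and $\widetilde S_t=S_t\mid[\widetilde R_t,\widetilde R_{t-1}]$ for even $t$. Put $\widetilde V_t=[\widetilde S_t,\widetilde R_t]$.
3. Sample the coordinates of $v_{t-1}$ orthogonal to $\widetilde V_{t-1}$, together with $\widetilde V_t^\top v_t$, as follows. The entries of $\widetilde R_t^\top w_t$ form an orthonormal block of these new coordinates. First draw all new coordinates orthogonal to this block as standard Gaussians. This determines $\widetilde S_t^\top w_t$. Then draw $\widetilde R_t^\top w_t$ from the conditional law of the second block of $N(0,C_t)$, given that the first block equals $\widetilde S_t^\top w_t$.

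The remaining coordinates of $v_T$ are standard Gaussian. If the last draw in step 3 were also standard, this procedure would generate $\mathbb P_0$. Hence $d\mathbb Q/d\mathbb P_0=\prod_t\widetilde L_t$, where $\widetilde L_t$ is the density ratio of that draw. Lemma 3 applies under $\mathbb Q$. By part (b), on bounded sets,

$$\widetilde L_t=(1+o(1))\frac{\varphi_{C_t}}{\varphi_I}(\widetilde V_t^\top w_t).\tag{11}$$

**Lemma 5.** *For large $T$ and $m$, $d\mathbb P/d\mathbb Q\ge0.99$ with $\mathbb Q$-probability at least $0.97$.*

*Proof.* We show that the frames move little and that the relevant Gaussian coordinates are not too large. Implicit constants are absolute.

*The frames.* Each $i_t$ is uniform over at least $K/2$ tasks, whose frames have at most $2N$ columns in total. Thus $\mathbb E\operatorname{rank}V_t\le T/500$. With probability at least $0.998$, all these ranks are at most $T^2$.

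Restrict to the event in Lemma 3(a). Averaging over $i_t$ gives

$$\mathbb E\|R_t^\top\widetilde V_{t-1}\|_F^2=O(T/K).$$

For even $t$, the indices $i_{t-1},i_t$ are drawn from the same history. Conditioning on $i_t$ and averaging over $i_{t-1}$ gives $\mathbb E\|R_{t-1}^\top S_t\|_F^2=O(T/K)$. Sum these bounds over $t$ and apply Markov's inequality. By Eq. (10) and $R_t^\top S_t=0$, with probability at least $0.99-o(1)$,

$$\max_t\|\widetilde V_t-V_t\|=O(T/\sqrt K).\tag{12}$$

*The coordinates.* The vector $v_t$ splits orthogonally into its parts along $\widetilde R_t$, $\widetilde R_{t+1}$, and $\widetilde S_t$, and a remainder. The last two parts are standard Gaussian in their subspaces when drawn. The vector $\widetilde R_t^\top(v_{t-1}+v_t)/\sqrt2$ is also standard.

We need the remainder only through its projection onto the span of $V_t,\widetilde V_t,V_{t+1},\widetilde V_{t+1}$, which is fixed before the remainder is drawn. Including the noise in step 3, this involves $O(T)$ Gaussian vectors of dimension $O(T^2)$ and covariance at most $I$. With probability at least $0.99$, all have norm $O(T)$.

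Put $B_t=\|\widetilde R_t^\top w_t\|$. The first two parts of $v_t$ have norms at most $B_t+O(T)$ and $B_{t+1}+O(T)$. In step 3, the conditional covariance is at most $\Gamma I$. The regression matrix has norm at most $2\sqrt\Gamma$, by Lemma 3(b) and $C_t\preceq\Gamma I$. Therefore

$$B_t\le2\sqrt\Gamma\big(\|\widetilde S_t^\top w_t\|+O(T)\big).$$

For even $t$, $\widetilde S_t$ is orthogonal to $\widetilde R_{t-1},\widetilde R_t,\widetilde R_{t+1}$. Thus $\|\widetilde S_t^\top w_t\|=O(T)$ and $B_t=O(\sqrt\Gamma\,T)$. For odd $t$, $\|\widetilde S_t^\top w_t\|\le B_{t-1}+O(T)$, so $B_t=O(\Gamma T)$. It follows that the projection of every $w_t$ onto the span of $V_t,\widetilde V_t$ has norm $O(\Gamma T)$. Also, $\|w_t\|/\sqrt m\to1$ in probability for $t\ge2$.

*The ratio.* Up to an additive constant, $\log(\varphi_{C_t}/\varphi_I)(z)$ equals $-\frac12z^\top(C_t^{-1}-I)z$, and $\|C_t^{-1}-I\|\le\Gamma$. Lemma 4 and Eqs. (11) and (12) give

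$$\log\frac{d\mathbb P}{d\mathbb Q}\ge-O\Big(T\cdot\Gamma\cdot\frac T{\sqrt K}\cdot(\Gamma T)^2\Big)-o(1)=-O\Big(\frac{T^{13}}{\sqrt K}\Big)-o(1).$$

Since $K\ge\kappa^4\ge T^{32}$, the claim follows. □

### D.5 Proof of Proposition 5

Call a hunt *short* if it is completed within $K/200$ queries. Fix a hunt $j$, and put $t=2j$.

Compare $\mathbb Q$, through the end of this hunt, with the experiment in which the last draw of step $t$ is standard. In that experiment, the disclosed vectors and the matrices $U_i$ are independent of $i_t$, given the previously used indices. The hunt is therefore short with probability at most $(K/200)/(K-T)\le0.01$.

Because $t$ is even, $\widetilde S_t$ is orthogonal to $\widetilde R_{t-1}$. Consequently, in the comparison experiment, $\widetilde V_t^\top w_t$ is standard Gaussian given the state before the hunt and the indices $i_{t-1},i_t$. The density ratio between the experiments is $\widetilde L_t$. By Lemma 3(b), their total variation distance is at most

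$$\mathbb E\,\mathrm{TV}\big(N(0,C_t),N(0,I)\big)+o(1).$$

The probability that task $i_t$ has received more than $T$ queries is at most $2N/(KT)=0.001$. Otherwise, Lemma 3(c) and Pinsker's inequality bound the distance inside the expectation by $0.01$. Each hunt is thus short with $\mathbb Q$-probability at most $0.03$.

Within $N$ queries, at most $T/10$ hunts can be completed without being short. Completing all $T/2$ hunts requires at least four fifths of them to be short. By Markov's inequality, this has probability less than $0.04$.

If the last hunt is not completed, the output $d$ is chosen before the part of $v_T$ orthogonal to $\widetilde V_T$ is drawn. That part is standard Gaussian, and $\widetilde V_T^\top v_T$ is bounded in probability as $m\to\infty$. Hence

$$\mathbb Q\big(|v_T^\top d|\le m^{1/4}\|d\|\big)\ge0.96-o(1).$$

By Lemma 5, the same event has $\mathbb P$-probability at least $0.99\,(0.93-o(1))>0.9$ for large $m$. □
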